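# Generic Finite Determinacy of Calmness for Semialgebraic Systems with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multifunctions defined by a fixed closed semialgebraic condition on a mapping $g:\mathbb R^n\to\mathbb R^m$ and its derivatives up to order $\ell$. For $k>\ell$ and $g$ of class $C^k$, calmness at the nominal parameter and its exact modulus are shown to be unchanged when $g$ is replaced by its Taylor polynomial of degree $k$, unless the $k$-jet of $g$ lies in a closed semialgebraic set of codimension at least $n+k-\ell$. This bound is attained. No constraint qualification, convexity, or Clarke regularity is assumed. In generic $d$-parameter families of smooth data, calmness is therefore characterized, at every solution of every member, by a semialgebraic condition involving derivatives up to order $d+\ell+1$. For constraint systems with convex semialgebraic sets, we obtain a form of the Henrion–Outrata boundary condition that is necessary and sufficient outside the exceptional jets.

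*Key Words:* calmness; constraint qualification; sufficiency of jets; Lipschitz stratification; complementarity problems.

## 1. INTRODUCTION

Two Lipschitz-like properties dominate the stability theory of a multifunction $M$ between finite-dimensional spaces. The stronger one, the Aubin property, is well understood. If the graph is closed, it holds at $(\bar y,\bar x)$ exactly when the coderivative satisfies $D^*M(\bar y,\bar x)(0)=\{0\}$ (see [15]). The weaker one is calmness, which asks for some $L\ge0$ with
$$\operatorname{dist}(x,M(\bar y))\le L\|y-\bar y\|\quad\text{for all }(y,x)\in\operatorname{Gph}M\text{ near }(\bar y,\bar x).\tag{1}$$
The infimum of these $L$ is the modulus $\operatorname{clm}M(\bar y,\bar x)\in[0,\infty]$. Calmness is what one needs for error bounds, exact penalties, and multiplier rules.

For a constraint mapping
$$M_g(y)=\{x\in\Omega\mid g(x)+y\in\Lambda\}\tag{2}$$
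with $g$ of class $C^1$, the coderivative criterion uses only $g(\bar x)$ and $\nabla g(\bar x)$. Henrion and Outrata [11] sought a test of the same kind for calmness. Under regularity and semismoothness assumptions, they proved that
$$\nabla g(\bar x)^Ty^*\notin-\operatorname{bd}N_\Omega(\bar x)\quad\text{for all }y^*\in N_\Lambda(g(\bar x))\setminus\{0\}\tag{3}$$
is sufficient. For inequalities $g_i(x)\le0$ they obtained the condition
$$0\notin\operatorname{bd}\operatorname{conv}\{\nabla g_i(\bar x)\mid g_i(\bar x)=0\}.\tag{4}$$

First derivatives cannot do better than (4). Suppose that (4) fails. The linearized system is calm by Hoffman's error bound. Adding $\|x-\bar x\|^2$ to each linearized constraint makes $\bar x$ the only feasible point, while the violation along a suitable ray is only quadratic, so calmness is lost. Nor does any fixed number of derivatives always suffice, as the equations $0=y$ and $x^{k+1}=y$ show. Calmness is therefore usually placed outside the scope of inverse function theorems (cf. [6]).

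Condition (4) also has a positive message: the gradients that it leaves undecided form a null set. This suggests asking whether further derivatives keep shrinking the undecided set, whatever the structure of the system, and at what rate. We answer this for all multifunctions of the form
$$M_g(y)=\{v\mid (u,\,j^\ell g(Bu))\in V\text{ for }u=(y,v)\}.\tag{5}$$
Here $V$ is closed and semialgebraic, the linear map $B$ selects the variables on which $g$ depends, and the jet $j^\ell g(x)$ collects $x$ and the derivatives of $g$ at $x$ up to order $\ell$.

The class contains (2) with semialgebraic $\Omega,\Lambda$, complementarity problems over semialgebraic cones, and Karush–Kuhn–Tucker (KKT) systems. Maxima, minima, fixed affine constraints, and repeated constraints can be built into $V$. Hence the Aubin property may fail at every solution for every $g$.

The main result (Theorem 3.1) states that, for $k>\ell$ and $g\in C^k$, the calmness modulus at $y=0$ equals that of the system formed with the Taylor polynomial of degree $k$, outside a set of $k$-jets of codimension at least $n+k-\ell$. The bound does not depend on the complexity of $V$, and it cannot be improved. The underlying fact (Theorem 3.3) is that the two graphs differ by a homeomorphism whose strict derivative at the reference point is the identity. For (2), we also show that after arbitrarily prescribed lower-order derivatives, almost every $k$th derivative determines the modulus (Theorem 4.1).

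Earlier criteria are of two kinds. Conditions on derivatives at the point include (3), Gfrerer's first- and second-order conditions [7], and the conditions for pseudo- and quasi-normality in [1]. These are sufficient conditions; the first-order theory of [7] also characterizes stability under $C^1$ perturbations. First-order estimates of the modulus appear in [5], and a second-order formula for convex inequalities is proposed in [4]. Any such formula must have exceptions, since $0\le y$ and $x^4\le y$ have the same second-order data. Exact characterizations [13, 14], on the other hand, use the data on a whole neighborhood.

That finite determinacy holds "in general" is a theme of Thom [20], Tougeron [21], and Varchenko [24]. For plain equations and inequalities with $C^\infty$ data, generic determinacy of calmness can be drawn from the theory of contact equivalence. Hamada, Hayano, and Teramoto [9, 10] use that theory to settle the classical constraint qualifications in generic families with at most four parameters. It requires a large group of diffeomorphisms preserving the model, which a general $V$ does not have. Topological and bi-Lipschitz criteria for sufficiency of jets are given in [22, 23]. From [20, 22] we borrow the idea of viewing a mapping as a section of a family of polynomials. The new step is Proposition 3.7, which does this inside a given stratum of jets with the optimal number of derivatives.

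## 2. NOTATION AND BASIC TOOLS

Norms are Euclidean, except that a graph space $\mathbb R^N=\mathbb R^{N_1}\times\mathbb R^{N_2}$ carries the norm $\|(y,v)\|=\|y\|+\|v\|$. We put $Y=\{0\}\times\mathbb R^{N_2}$. Normal cones and coderivatives are those of Mordukhovich, and "smooth" means $C^\infty$.

A Nash manifold is a semialgebraic smooth submanifold. We use the Tarski–Seidenberg theorem and the following standard facts [3]:

- A semialgebraic set is a finite disjoint union of Nash manifolds, each Nash diffeomorphic to a Euclidean space.
- Taking the closure preserves its dimension.
- The critical values of a semialgebraic $C^1$ map form a set of lower dimension than the target.

Let $H_i$ be the space of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree $i$, and put
$$\mathcal P_k=H_0\oplus\dots\oplus H_k,\qquad J^k=\mathbb R^n\times\mathcal P_k,\qquad J^{-1}=\mathbb R^n.$$
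A jet $z=(z_{-1},z_0,\dots,z_k)\in J^k$ has the base point $z_{-1}$ and the polynomial $P_z(x)=\sum_{i=0}^k z_i(x-z_{-1})$. The jet $j^kg(x)$ has base point $x$, and its polynomial is the Taylor polynomial of $g$ at $x$. Truncation to $J^i$ is written $\pi_i$. For a fixed linear map $B:\mathbb R^N\to\mathbb R^n$ and a set $V\subseteq\mathbb R^N\times J^\ell$, let
$$X_V(g)=\{u\mid(u,j^\ell g(Bu))\in V\}.$$
Thus (5) means $\operatorname{Gph}M_g=X_V(g)$.

**DEFINITION 2.1.** A map $\phi$ defined near $\bar u$ is a *near-identity* at $\bar u$ if $\phi(\bar u)=\bar u$ and the Lipschitz constant of $\phi-\mathrm{id}$ on the $\varepsilon$-ball about $\bar u$ tends to zero with $\varepsilon$. It *carries* $A$ to $\tilde A$ if $u\in A\Leftrightarrow\phi(u)\in\tilde A$ for all $u$ near $\bar u$.

By the contraction principle, a near-identity is a homeomorphism between neighborhoods of $\bar u$, and its inverse is a near-identity.

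**LEMMA 2.2.** *Let $M,\tilde M$ have locally closed graphs, and let $\bar u=(0,\bar v)\in\operatorname{Gph}M$. Suppose that a near-identity at $\bar u$ carries $\operatorname{Gph}M$ to $\operatorname{Gph}\tilde M$ and $Y$ to $Y$. Then $M$ and $\tilde M$ have the same calmness modulus and coderivative at $\bar u$. The sets $M(0)$ and $\tilde M(0)$ have the same contingent and normal cones at $\bar v$.*

*Proof.* For $u=(y,v)$ we have $\operatorname{dist}(u,Y)=\|y\|$ and $\operatorname{dist}(u,Y\cap\operatorname{Gph}M)=\|y\|+\operatorname{dist}(v,M(0))$. Hence $1+\operatorname{clm}M(\bar u)$ is the infimum of all $K\ge1$ such that
$$\operatorname{dist}(u,Y\cap\operatorname{Gph}M)\le K\operatorname{dist}(u,Y)\quad\text{for }u\in\operatorname{Gph}M\text{ near }\bar u.\tag{6}$$
If $\phi$ carries a set $A\ni\bar u$ to $\tilde A$, then $\operatorname{dist}(\phi(u),\tilde A)=(1+o(1))\operatorname{dist}(u,A)$ as $u\to\bar u$. This gives equality of the moduli.

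Contingent cones are preserved because $\phi(u)=u+o(\|u-\bar u\|)$. For normal cones, use the rule $N_{\phi^{-1}(\tilde A)}(\bar u)=\nabla\phi(\bar u)^TN_{\tilde A}(\phi(\bar u))$, valid when $\phi$ is strictly differentiable at $\bar u$ with surjective derivative [15, Theorem 1.17]. Apply this to $\phi$ and to $\phi|_Y$. ∎

The one deep result that we import is the existence of Lipschitz stratifications, due to Mostowski [16] and Parusiński [18, 19]. For semialgebraic strata, see [17].

**THEOREM 2.3.** *Let a compact semialgebraic set $X$ and finitely many semialgebraic subsets be given. There is a finite partition of $X$ into semialgebraic $C^1$ manifolds (strata) such that:*

1. *Each given subset is a union of strata.*
2. *Every vector tangent to a stratum at one point extends to a Lipschitz vector field on $X$ that is everywhere tangent to the strata.*

Assertion 2 is the extension property of Lipschitz stratifications [18, Proposition 1.5], applied to the given vector together with the zero field on the strata of lower dimension. The next lemma is the usual isotopy argument, with the estimates that we need.

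**LEMMA 2.4.** *Let $T$ be a Euclidean space and $\mathcal A$ a finite family of semialgebraic sets $A\subseteq T\times\mathbb R^N$, with fibers $A_t$. There is a semialgebraic $T_0\subset T$ with $\dim T_0<\dim T$ such that the following holds. For every $\bar t\notin T_0$ and every $\bar u$, there are a constant $C$ and a map $\psi$, defined near $(\bar t,\bar u)$, with*
$$\psi(\bar t,u)=0,\qquad u\in A_t\Leftrightarrow u+\psi(t,u)\in A_{\bar t}\quad(A\in\mathcal A),\tag{7}$$
$$\|\psi(t,u)-\psi(t',u')\|\le C\big(\|t-t'\|+\|t-\bar t\|\,\|u-u'\|\big).\tag{8}$$
*If $T\times\{\bar u\}\in\mathcal A$, then also $\psi(t,\bar u)=0$ and, for $t,t'$ near $\bar t$ and $u\in A_t$ near $\bar u$,*
$$\operatorname{dist}(u,A_{t'})\le C\|u-\bar u\|\,\|t-t'\|.\tag{9}$$

*Proof.* The case $\dim T=0$ is trivial. Otherwise, map $T\times\mathbb R^N$ onto an open ball by a Nash diffeomorphism. Apply Theorem 2.3 to the closed ball, with the open ball and the images of the sets $A$ as subsets, and pull back. Let $T_0$ consist of the critical values of the projections of the strata to $T$.

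If $\bar t\notin T_0$, the stratum through $(\bar t,\bar u)$ has tangent vectors at that point which project onto a basis of $T$. Extend them to locally Lipschitz tangent fields, and multiply by the inverse of the matrix of their $T$-components. Near $(\bar t,\bar u)$, this gives a Lipschitz matrix function $W$ such that $(h,W(t,u)h)$ is tangent to the stratum through $(t,u)$ for every $h\in T$.

For small $h$, solve
$$\dot\gamma(s)=W(t+sh,\gamma(s))h,\qquad\gamma(0)=u,\qquad 0\le s\le1.$$
The curve $(t+sh,\gamma(s))$ stays in one stratum. Indeed, by Peano's theorem within a stratum and uniqueness in the ambient space, the set of times spent in each stratum is open. Taking $h=\bar t-t$ and $\psi(t,u)=\gamma(1)-u$, we get (7).

Let $K$ bound both $W$ and its Lipschitz constant. The solutions $\gamma,\tilde\gamma$ belonging to $(t,u),(t',u')$ satisfy
$$\|\dot\gamma-\dot{\tilde\gamma}\|\le K\|t-t'\|+K\|t-\bar t\|\big(\|t-t'\|+\|\gamma-\tilde\gamma\|\big).$$
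Gronwall's inequality gives $\|\gamma-\tilde\gamma\|=O(\|u-u'\|+\|t-t'\|)$. Inserting this and integrating yields (8).

If $T\times\{\bar u\}\in\mathcal A$, then $W(t,\bar u)=0$, so $\|\dot\gamma\|\le K\|h\|\,\|\gamma-\bar u\|$. This gives $\psi(t,\bar u)=0$ and, with $h=t'-t$, also (9). ∎

**LEMMA 2.5.** *Let $0\le i_0<\dots<i_\ell$ and $e\in\mathbb R^n\setminus\{0\}$. Every $\ell$-jet with base point $e$ is the jet of an element of $H_{i_0}\oplus\dots\oplus H_{i_\ell}$.*

*Proof.* We may take $m=1$ and $e=(1,0,\dots,0)$. In the local coordinates $x=\exp(s)(1,w)$, the space $H_i$ is spanned by the functions $\exp(is)w^\alpha$ with $|\alpha|\le i$. Fix $\alpha$ with $|\alpha|\le\ell$. The $\ell+1-|\alpha|$ degrees $i_\nu$ with $\nu\ge|\alpha|$ are at least $|\alpha|$. By Vandermonde's determinant, the corresponding functions $\exp(i_\nu s)$ span all jets of order $\ell-|\alpha|$ at $s=0$. Hence every monomial $s^aw^\alpha$ with $a+|\alpha|\le\ell$ is obtained up to terms of order $\ell+1$. ∎

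## 3. CHARACTERIZATION OF CALMNESS BY JETS

Our main theorem is the following.

**THEOREM 3.1.** *Let $M_g$ be given by (5), with $V$ closed and semialgebraic, and let $k>\ell$. There is a closed semialgebraic set $\Sigma_k\subset J^k$ with*
$$\operatorname{codim}\Sigma_k\ge n+k-\ell\tag{10}$$
*and the following property. Let $g$ be $C^k$ near $\bar x$ with $j^kg(\bar x)\notin\Sigma_k$, and let $P$ be its Taylor polynomial of degree $k$ at $\bar x$. Then, for every $\bar v\in M_g(0)$ with $B(0,\bar v)=\bar x$,*
$$\operatorname{clm}M_g(0,\bar v)=\operatorname{clm}M_P(0,\bar v).\tag{11}$$
*Moreover, $D^*M_g(0,\bar v)=D^*M_P(0,\bar v)$, and $M_g(0)$ and $M_P(0)$ have the same contingent and normal cones at $\bar v$.*

**REMARK 3.2.** The value $\infty$ is allowed in (11). By (1) and the Tarski–Seidenberg theorem, $(v,z)\mapsto\operatorname{clm}M_{P_z}(0,v)$ is a semialgebraic function. Outside $\Sigma_k$, calmness is thus *equivalent* to a finite Boolean combination of polynomial inequalities in $\bar v$ and $j^kg(\bar x)$. These inequalities depend only on $V$, $B$, and $k$.

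By Lemma 2.2, Theorem 3.1 follows from the next statement, applied to the two sets $V$ and $Y\times J^\ell$.

**THEOREM 3.3.** *Let $\mathcal V$ be a finite family of semialgebraic subsets of $\mathbb R^N\times J^\ell$, and let $k>\ell$. There is a closed semialgebraic set $\Sigma_k\subset J^k$ satisfying (10) with the following property. If $g$ is $C^k$ near $\bar x$, $\bar z=j^kg(\bar x)\notin\Sigma_k$, and $B\bar u=\bar x$, then a single near-identity at $\bar u$ carries $X_V(g)$ to $X_V(P_{\bar z})$ for all $V\in\mathcal V$.*

We shall partition $J^k$ into manifolds along which the polynomial systems do not change. Then we show that $g$ is an envelope of polynomials from the manifold containing its jet.

For $z\in J^k$ and $-1\le i<k$, the derivative of $x\mapsto j^iP_z(x)$ at the base point is the linear map
$$L_i(z)\xi=(\xi,\partial_\xi z_1,\dots,\partial_\xi z_{i+1})\in J^i.$$
Here $\partial_\xi$ is the directional derivative, and $L_{-1}$ is the identity. For a smooth submanifold $Z\subseteq J^k$ and $z\in Z$, put
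$$E_i(z)=\{\xi\in\mathbb R^n\mid L_i(z)\xi\in\pi_i(T_zZ)\}.$$
Since $\pi_{i-1}L_i=L_{i-1}$, these subspaces decrease as $i$ increases. We call $Z$ *adapted* if, for each $i$, the dimensions of $\pi_i(T_zZ)$ and $E_i(z)$ are constant on $Z$.

**LEMMA 3.4.** *The space $J^k$ is a finite disjoint union of adapted Nash manifolds $Z$ with the following property. At every point of $Z\times\mathbb R^N$, the families $A_z=X_V(P_z)$, $V\in\mathcal V$, admit a map $\psi$ satisfying (7) and (8), with $Z$ in place of $T$.*

*Proof.* We prove this for every semialgebraic subset of $J^k$, by induction on its dimension. It suffices to treat a manifold that is Nash diffeomorphic to a Euclidean space. The dimensions in question are semialgebraic functions with finitely many values, and Lemma 2.4 applies. After a relatively closed semialgebraic subset of lower dimension is removed, the manifold therefore splits into finitely many open pieces as required. The induction hypothesis covers the removed subset. ∎

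Now fix an adapted $Z$ and a point $\bar z\in Z$. After a translation, $\bar z_{-1}=0$. Write $P=P_{\bar z}$. All constructions below are local.

By the constant rank theorem, $\pi_i$ maps the germ of $Z$ submersively onto a manifold germ $Z_i\subseteq J^i$. The truncations $Z_i\to Z_{i-1}$ are submersions, and $Z_k=Z$. The space $E_i(z)$ depends only on $\pi_{i+1}z$, and by constancy of its dimension it defines a smooth vector bundle over $Z_{i+1}$. We write $TZ_i$ for the tangent space at $\pi_i\bar z$.

For $0\le i\le k$, let
$$H_i'=\{q\in H_i\mid(0,q)\in TZ_i\}.$$
Choose a complement $H_i''$, and decompose $q=q'+q''$ accordingly. The map $z\mapsto(\pi_{i-1}z,z_i')$ is a local diffeomorphism from $Z_i$ to $Z_{i-1}\times H_i'$. Hence
$$Z_i=\{z\in J^i\mid\pi_{i-1}z\in Z_{i-1},\ F_i(z)=0\},\qquad F_i(z)=z_i''-f_i(\pi_{i-1}z,z_i'),\tag{12}$$
where $f_i$ is smooth on an open subset of $J^{i-1}\times H_i'$. At the reference point, the derivative of $f_i$ in its second argument vanishes. So the differential $dF_i$ at $\pi_i\bar z$ satisfies $dF_i(0,q)=q''$.

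Put $U_i=TZ_i+\operatorname{im}L_i(\bar z)$. A degree $i\in\{0,\dots,k-1\}$ is called *free* if $\{0\}\times H_i\subseteq U_i$. The following count is a pointwise form of the one behind Thom's transversality theorem.

**LEMMA 3.5.** *If $k>\ell$ and $\operatorname{codim}Z<n+k-\ell$, then at least $\ell+1$ degrees are free.*

*Proof.* Let $c_i$ and $\delta_i$ be the codimensions of $Z_i$ and $U_i$ in $J^i$. Then
$$c_i=c_{i-1}+\dim H_i'',\qquad\delta_i=c_i-n+\dim E_i,\qquad\delta_{-1}=0.$$
Since $\pi_{i-1}U_i=U_{i-1}$, we have $\delta_i\ge\delta_{i-1}$, with equality exactly when $i$ is free. So at least $k-\delta$ degrees are free, where $\delta=\delta_{k-1}$. This settles the case $\delta=0$. For $\delta\ge1$, it suffices to show $c_k\ge n+\delta$.

Let $i$ be the least index with $\delta_i=\delta$. This degree is not free. Hence some linear form $\omega$ on $J^i$ vanishes on $U_i$ and has a nonzero restriction $\omega_i$ to $H_i$.

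Take $q\in H_{i+1}'$ and $\xi\in E_i(\bar z)$. Choose a curve $z(s)$ in the fiber of $Z_{i+1}\to Z_i$ with $z(0)=\pi_{i+1}\bar z$ and $\dot z(0)=(0,q)$. Choose a smooth section $\xi(s)\in E_i(z(s))$ with $\xi(0)=\xi$. The vector $L_i(z(s))\xi(s)$ stays in the fixed space $TZ_i$. Differentiation gives
$$L_i(\bar z)\dot\xi(0)+(0,\partial_\xi q)\in TZ_i,$$
whence $\omega_i(\partial_\xi q)=0$.

Thus the forms $\omega_i\circ\partial_\xi$, $\xi\in E_i(\bar z)$, vanish on $H_{i+1}'$. They depend linearly on $\xi$. They are nonzero for $\xi\ne0$, because $\partial_\xi:H_{i+1}\to H_i$ is then onto. It follows that $\dim H_{i+1}''\ge\dim E_i$, and so
$$c_k\ge c_{i+1}\ge c_i+\dim E_i=n+\delta.\qquad∎$$

To use the part $\operatorname{im}L_i$ of $U_i$, we must move the base point while controlling how far the jets of $P$ leave the manifolds $Z_i$. The ideals in the next proof are modeled on Boardman's construction [2].

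**LEMMA 3.6.** *Let $t=(t_0,\dots,t_{k-1})$ with $t_j\in E_{j-1}(\bar z)$, and give the coordinates of $t_j$ the weight $k-j$. There is a smooth germ $t\mapsto a(t)\in Z_{-1}$ such that:*

1. *$a(t)=t_0+\dots+t_{k-1}+O(\|t\|^2)$.*
2. *For $0\le i\le k$, the Taylor series of $F_i(j^iP(a(t)))$ at $t=0$ has no constant term and contains only monomials of weight at least $k-i$.*

*Proof.* For $0\le j<k$, choose a smooth matrix function $\Pi_j$ on $J^j$ that equals, on $Z_j$, the orthogonal projector onto $E_{j-1}$. Since $E_{-1}$ is the tangent space of $Z_{-1}$, we let $\Pi_0$ depend on the base point only. For $e\in E_{j-1}(\bar z)$, define a vector field on $\mathbb R^n$ by
$$\xi_{j,e}(x)=\Pi_0\Pi_1\cdots\Pi_j\,e,$$
where each $\Pi_\nu$ is evaluated at $j^\nu P(x)$. This field is tangent to $Z_{-1}$, and $\xi_{j,e}(0)=e$.

In the ring of smooth function germs at $0\in\mathbb R^n$, let $I_i$ be the ideal generated by all $F\circ j^iP$ with $F$ vanishing on $Z_i$. Its elements vanish at $0$, and $I_i\subseteq I_{i+1}$. We claim that the fields, acting as derivations, satisfy
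$$\xi_{j,e}I_i\subseteq I_{i+1}\qquad(0\le i<j).\tag{13}$$
Let $F$ vanish on $Z_i$, and consider the row vector
$$G(z)=dF(\pi_iz)\,L_i(z)\,\Pi_0\cdots\Pi_{i+1},\qquad z\in J^{i+1}.$$
It vanishes on $Z_{i+1}$, since there the product of the projectors is the projector onto $E_i$. Hence
$$\xi_{j,e}(F\circ j^iP)=(G\circ j^{i+1}P)\,\Pi_{i+2}\cdots\Pi_j\,e\in I_{i+1}.$$
Leibniz's rule now gives (13).

Put $\xi_t=\sum_j\xi_{j,t_j}$, and let $a(t)$ be the point reached at time one by the trajectory of $\xi_t$ from $0$. Then $a(t)\in Z_{-1}$. Since $\xi_t$ is linear in $t$, the part of degree $s$ in the Taylor series of any smooth function $f(a(t))$ is $(\xi_t^sf)(0)/s!$. This proves assertion 1.

Let $f\in I_i$, so that $f(0)=0$. For $s\ge1$, the expression $(\xi_t^sf)(0)$ is a sum of terms
$$(\xi_{j_s,t_{j_s}}\cdots\xi_{j_1,t_{j_1}}f)(0),$$
each of weight $\sum_\nu(k-j_\nu)$. If all $j_\nu\ge i+s$, the term vanishes by (13). Otherwise some $j_\nu\le i+s-1$, and the weight is at least $(k-i-s+1)+(s-1)=k-i$. Applying this to the components of $F_i\circ j^iP$ proves assertion 2. ∎

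**PROPOSITION 3.7.** *Let $Z$ be adapted, with at least $\ell+1$ free degrees at $\bar z$. Let $g$ be $C^k$ with $j^kg(0)=\bar z$. Then there is a $C^1$ map $\zeta$ from a neighborhood of $0$ into $Z$ such that*
$$\zeta(0)=\bar z,\qquad\nabla\zeta(0)=0,\qquad (j^\ell P_{\zeta(x)})(x)=j^\ell g(x).\tag{14}$$

*Proof. Step 1: a family in $Z$.* Let $\theta=(\tau_i,\sigma_i)_{0\le i<k}$ with $\tau_i\in E_{i-1}(\bar z)$ and $\sigma_i\in H_i'$, and put $\sigma_k=0$. For $(r,\theta)$ near $(0,0)$, set
$$\alpha=a(r^k\tau_0,r^{k-1}\tau_1,\dots,r\tau_{k-1}),\qquad b=j^kP(\alpha).$$
Define $z=z(r,\theta)$ recursively by
$$z_{-1}=\alpha,\qquad z_i'=b_i'+r^{k-i}\sigma_i,\qquad z_i''=f_i(\pi_{i-1}z,z_i')\qquad(0\le i\le k).$$
By (12), this is a smooth map into $Z$. It satisfies
$$z(r,0)=z(0,\theta)=\bar z.\tag{15}$$

By Lemma 3.6 and Taylor's formula, $F_i(\pi_ib)=r^{k-i}\Phi_i(r,\theta)$ with $\Phi_i$ smooth. Here $\Phi_i(0,\theta)$ is the part of weight $k-i$ of the series in that lemma, evaluated at $\tau$. Its linear part is $dF_iL_i(\bar z)\tau_i$ for $i<k$, while $\Phi_k(0,\theta)=0$.

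We have
$$z_i''-b_i''=f_i(\pi_{i-1}z,z_i')-f_i(\pi_{i-1}b,b_i')-F_i(\pi_ib).$$
Since $z_{-1}=b_{-1}$, the integral mean value formula gives smooth matrix functions $A_i,A_{i\nu}$ of $(r,\theta)$, with $A_i(0,0)=0$, such that
$$z_i-b_i=r^{k-i}(\sigma_i+A_i\sigma_i-\Phi_i)+\sum_{\nu=0}^{i-1}A_{i\nu}(z_\nu-b_\nu).$$
By induction, $z_i-b_i=r^{k-i}D_i(r,\theta)$, where $D_i$ is smooth and $D_i(r,0)=0$. The last sum contributes a multiple of $r$ to $D_i$. Consequently,
$$\partial_\theta D_i(0,0)\theta=\sigma_i-dF_iL_i(\bar z)\tau_i\quad(i<k),\qquad\partial_\theta D_k(0,0)=0.\tag{16}$$

If $i$ is free, the first expression takes every value $q\in H_i$. Indeed, write $(0,q)=w-L_i(\bar z)\tau_i$ with $w\in TZ_i$ and $\tau_i\in\mathbb R^n$. Truncation shows that $\tau_i\in E_{i-1}(\bar z)$. Applying $dF_i$ gives $q''=-dF_iL_i(\bar z)\tau_i$, and we take $\sigma_i=q'$.

*Step 2: rescaling.* Write $\alpha=r\beta(r,\theta)$, where $\beta$ is smooth and $\beta(r,0)=0$. Since $P_b=P$, we have for all $e\in\mathbb R^n$
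$$(P_{z(r,\theta)}-P)(re)=r^kR(r,\theta)(e),\qquad R(r,\theta)(e):=\sum_{i=0}^kD_i(r,\theta)(e-\beta).\tag{17}$$
The map $R$ is smooth with values in $\mathcal P_k$, and $R(r,0)=0$. By (16), the range of $\partial_\theta R(0,0)=\sum_i\partial_\theta D_i(0,0)$ contains $H_i$ for each free $i$.

For $e$ in the unit sphere $\mathbb S$, let $\Gamma(r,e,\theta)\in\mathcal P_\ell$ be the $\ell$-jet of $R(r,\theta)$ at $e$, with the base point omitted. By Lemma 2.5, $\partial_\theta\Gamma(0,e,0)$ is onto. Let $Q(e)$ be its Moore–Penrose right inverse, which is smooth in $e$. The map
$$(r,e,\eta)\mapsto\big(r,e,\Gamma(r,e,Q(e)\eta)\big)$$
fixes the points $(r,e,0)$ and has invertible derivative along the compact set $\{0\}\times\mathbb S\times\{0\}$. It is therefore a diffeomorphism between neighborhoods of that set. We obtain a smooth map $\Theta$, defined for all $e\in\mathbb S$ and all small $r,\eta$, with
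$$\Gamma(r,e,\Theta(r,e,\eta))=\eta,\qquad\Theta(r,e,0)=0.\tag{18}$$

*Step 3: inserting $g$.* The remainder $\rho=g-P$ satisfies $\nabla^i\rho(x)=o(\|x\|^{k-i})$ for $i\le k$. For $x\ne0$, put
$$\eta(x)=\Big(\tfrac1{i!}\|x\|^{i-k}\nabla^i\rho(x)\Big)_{0\le i\le\ell},\qquad\theta(x)=\Theta\big(\|x\|,x/\|x\|,\eta(x)\big).$$
Define $\zeta(x)=z(\|x\|,\theta(x))$ and $\zeta(0)=\bar z$. With $r=\|x\|$, the element $\eta(x)$ is the $\ell$-jet of $e\mapsto r^{-k}\rho(re)$ at $x/r$. Hence (17) and (18) give the last identity in (14).

Since $\ell<k$, the map $\eta$ is $C^1$ off the origin, with $\eta=o(1)$ and $\nabla\eta=o(1/\|x\|)$. By (18), the derivatives of $\Theta$ in $r$ and $e$ are $O(\|\eta\|)$. Thus $\theta=o(1)$ and $\nabla\theta=o(1/\|x\|)$.

By (15), $\partial_rz=O(\|\theta\|)$ and $\partial_\theta z=O(|r|)$. It follows that $\zeta(x)-\bar z=o(\|x\|)$ and $\nabla\zeta(x)=o(1)$, which completes the proof. ∎

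*Proof of Theorem 3.3.* Take the partition of Lemma 3.4. Let $\Sigma_k$ be the closure of the union of its pieces of codimension at least $n+k-\ell$. If $\bar z\notin\Sigma_k$, then Lemma 3.5 and Proposition 3.7 apply to the piece $Z$ containing $\bar z$. With $\psi$ from Lemma 3.4, put
$$\phi(u)=u+\psi(\zeta(Bu),u).$$
By (7), (8), and (14), $\phi$ is a near-identity at $\bar u$. For $V\in\mathcal V$ and $u$ near $\bar u$, (14) and (7) give
$$u\in X_V(g)\iff u\in X_V(P_{\zeta(Bu)})\iff\phi(u)\in X_V(P_{\bar z}).\qquad∎$$

The bound (10) becomes concrete in families. Varying the reference point uses up $n$ dimensions, and each parameter uses up one more.

**COROLLARY 3.8.** *In the setting of Theorem 3.1, let $d\ge0$ and $k=d+\ell+1$. Call a family $G:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ good if $j^kG_p(x)\notin\Sigma_k$ for all $(p,x)$, where $G_p=G(p,\cdot)$.*

1. *The good families form an open dense subset of $C^\infty(\mathbb R^d\times\mathbb R^n,\mathbb R^m)$ in the Whitney topology.*
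2. *For every $G$ of class $C^{k+1}$, the family $G(p,x)+Q(x)$ is good for almost every $Q\in\mathcal P_k$.*

*For a good family, the conclusions of Theorem 3.1 hold for every $G_p$ at every point of $M_{G_p}(0)$.*

*Proof.* The set $\Sigma_k$ is closed and is a finite union of manifolds of codimension greater than $n+d$. Closedness gives openness, and Thom's transversality theorem [8] gives density.

The polynomials excluded in assertion 2 are $P_z-P_{j^kG_p(z_{-1})}$ with $(p,z)\in\mathbb R^d\times\Sigma_k$. They form a locally Lipschitz image of a semialgebraic set of dimension at most $\dim\mathcal P_k-1$, hence a null set. ∎

Neither the codimension (10) nor the Taylor degree $d+\ell+1$ can be improved in general.

**EXAMPLE 3.9.** Let $k>\ell$, let $g_1$ be the first component of $g$, and consider
$$M_g(y)=\{x\mid\partial_1^\ell g_1(x)=y,\ x_2=\dots=x_n=0\}.$$
Let $\Sigma\subset J^k$ be defined by $x_2=\dots=x_n=0$ and $\partial_1^ig_1=0$ for $\ell\le i\le k$. Its codimension is $n+k-\ell$.

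For $z\in\Sigma$ with base point $\bar x$, the multifunction $M_{P_z}$ is calm, since its values are empty for $y\ne0$. Adding $(x_1-\bar x_1)^{k+1}$ to the first component keeps the jet and destroys calmness. Hence every admissible $\Sigma_k$ contains $\Sigma$.

Now put $d=k-\ell$, and take a smooth family whose first component has the $\ell$th $x_1$-derivative
$$x_1^{d+1}+p_1+p_2x_1+\dots+p_dx_1^{d-1}.$$
The map $(p,x)\mapsto j^kG_p(x)$ meets $\Sigma$ transversally at the origin. Every nearby family therefore has a member that fails to be calm at a point where its Taylor polynomial of degree $d+\ell$ gives a calm system.

## 4. APPLICATION TO CONSTRAINT SYSTEMS AND COMPLEMENTARITY PROBLEMS

In (3) and (4), the point and the value of $g$ are prescribed, however degenerate they may be. We now allow any initial part of the Taylor expansion to be prescribed. We consider
$$M_g(y)=\{x\in\mathbb R^n\mid(y,x,g(x))\in V\},\tag{19}$$
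which includes (2).

**THEOREM 4.1.** *Let $V$ in (19) be closed and semialgebraic. Let $k\ge1$, and let $P_0$ be any polynomial map of degree less than $k$ with $\bar x\in M_{P_0}(0)$. There is a nowhere dense semialgebraic set $T_0\subset H_k$ such that*
$$\operatorname{clm}M_g(0,\bar x)=\operatorname{clm}M_P(0,\bar x)$$
*whenever $g$ is $C^k$ with Taylor polynomial $P=P_0+\bar t(\cdot-\bar x)$ and $\bar t\notin T_0$.*

*Proof.* Let $\bar x=0$. For $t\in H_k$, put $G_t=\operatorname{Gph}M_{P_0+t}$ and $S_t=M_{P_0+t}(0)$. Note that $0\in S_t$. Apply Lemma 2.4 at $\bar u=0$ to the families $G_t$, $Y$, $G_t\cap Y$, and $\{0\}$. This defines $T_0$, and for $\bar t\notin T_0$ it provides $C$ and $\psi$. Put
$$\zeta(x)=\bar t+\|x\|^{-2k}\langle x,\cdot\rangle^k\,(g-P)(x)\in H_k,\qquad\zeta(0)=\bar t.$$
Then $(P_0+\zeta(x))(x)=g(x)$. So $(y,x)\in\operatorname{Gph}M_g$ exactly when $(y,x)\in G_{\zeta(x)}$.

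The map $\zeta$ is continuous, and $\nabla\zeta(x)=o(1/\|x\|)$. Given $\varepsilon\in(0,\frac12)$, we therefore have, on a small ball about $0$,
$$C\|x'\|\,\|\zeta(x)-\zeta(x')\|\le\varepsilon\|x-x'\|.\tag{20}$$
This follows from the derivative bound if $\|x-x'\|\le\|x'\|/2$, and from continuity otherwise.

Let $x$ be close to $0$. Applying (9) and (20) at a nearest point $x'\in M_g(0)$ gives
$$\operatorname{dist}(x,S_{\zeta(x)})\le(1+\varepsilon)\operatorname{dist}(x,M_g(0)).$$
For the reverse estimate, put $x_0=x$, and let $x_{i+1}$ be a point of $S_{\zeta(x_i)}$ nearest to $x_i$. By (9) and (20), $\|x_{i+2}-x_{i+1}\|\le\varepsilon\|x_{i+1}-x_i\|$. The sequence stays in the ball of radius $3\|x\|$ and converges. Since $V$ is closed, its limit lies in $M_g(0)$. The distance of the limit from $x$ is at most $(1-\varepsilon)^{-1}\operatorname{dist}(x,S_{\zeta(x)})$. Thus
$$\operatorname{dist}(x,M_g(0))=(1+o(1))\operatorname{dist}(x,S_{\zeta(x)}).\tag{21}$$

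For $u=(y,x)$, put $\phi(u)=u+\psi(\zeta(x),u)$. By (7), $u\in\operatorname{Gph}M_g$ exactly when $\phi(u)\in G_{\bar t}$. On a fixed ball, $\psi(t,\cdot)$ vanishes at $0$ and has Lipschitz constant at most $C\|t-\bar t\|$. Using this with $t=\zeta(x)$, together with (7) and (21), we get
$$\operatorname{dist}(\phi(u),Y)=(1+o(1))\operatorname{dist}(u,Y),$$
$$\operatorname{dist}(\phi(u),Y\cap G_{\bar t})=(1+o(1))\operatorname{dist}(u,Y\cap\operatorname{Gph}M_g).$$
Finally, $\phi$ is continuous and $\phi(u)=u+o(\|u\|)$. By Brouwer's theorem, every small $\tilde u$ equals $\phi(u)$ for some $u$ with $\|u\|\le2\|\tilde u\|$. The description (6) of the modulus now gives the assertion. ∎

For $k=1$, this extends the fact that (4) holds for almost all gradients to sets that need not be regular.

**COROLLARY 4.2.** *Let $\Omega,\Lambda$ in (2) be closed and semialgebraic, and fix $\bar x\in\Omega$ and $\bar w\in\Lambda$. For all matrices $\bar t$ outside a nowhere dense semialgebraic set, every $C^1$ map with $g(\bar x)=\bar w$ and $\nabla g(\bar x)=\bar t$ makes $M_g$ calm at $(0,\bar x)$. The modulus is that of the system in which $g$ is linearized.*

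*Proof.* In the notation of the last proof, it remains to show that $M_P$ is calm. Let $x\in M_P(y)$ with $x\ne0$ small. Then $x\in S_t$ for $t=\bar t+\|x\|^{-2}yx^T$. Fix a small $\varepsilon>0$. If $\|y\|\le\varepsilon\|x\|$, then (9) gives $\operatorname{dist}(x,S_{\bar t})\le C\|y\|$. Otherwise $\operatorname{dist}(x,S_{\bar t})\le\|x\|\le\|y\|/\varepsilon$. ∎

For convex sets, the criterion of Remark 3.2 has an explicit dual form. Let $P$ be the Taylor polynomial of degree $k\ge1$ of $g$ at $\bar x$, and let $d_\Lambda$ be the distance function of $\Lambda$. Denote by $\mathcal N_k$ the set of limits of pairs $(x_i^*,y_i^*)$ with
$$x_i\in\Omega,\quad x_i\to\bar x,\quad P(x_i)\notin\Lambda,\quad x_i^*\in N_\Omega(x_i),\quad y_i^*=\nabla d_\Lambda(P(x_i)).$$
This set depends on $g$ only through $j^kg(\bar x)$. It selects the part of the boundary in (3) that has to be tested.

**COROLLARY 4.3.** *Let $\Omega,\Lambda$ in (2) be closed, convex, and semialgebraic. Let $g$ be $C^k$ and $\bar x\in M_g(0)$. Assume that the jet of $g$ at $\bar x$ avoids the exceptional set of Theorem 3.1 or that of Theorem 4.1. Then*
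$$\mathcal N_k\subseteq\operatorname{bd}N_\Omega(\bar x)\times\big(N_\Lambda(g(\bar x))\setminus\{0\}\big),$$
*and $M_g$ is calm at $(0,\bar x)$ if and only if*
$$\nabla g(\bar x)^Ty^*+x^*\ne0\quad\text{for all }(x^*,y^*)\in\mathcal N_k.$$
*Moreover, $\operatorname{clm}M_g(0,\bar x)=1/\mu$, where $\mu=\inf_{\mathcal N_k}\|\nabla g(\bar x)^Ty^*+x^*\|\in[0,\infty]$.*

*Proof.* Let $(x^*,y^*)\in\mathcal N_k$. Then $x^*\in N_\Omega(\bar x)$, and $y^*$ is a unit vector in $N_\Lambda(g(\bar x))$. Let $e$ be a cluster point of $(x_i-\bar x)/\|x_i-\bar x\|$. Convexity gives $\langle x^*,e\rangle\ge0$, while $\langle\cdot,e\rangle\le0$ on $N_\Omega(\bar x)$. Hence $x^*$ is a boundary point.

The set $\mathcal N_k$ is closed, so $\mu$ is attained if it is finite. It remains to prove $\operatorname{clm}M_P(0,\bar x)=1/\mu$. This is an instance of the known outer subdifferential formula (cf. [12, 14]), and we recall the argument.

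Put $S=M_P(0)$, and let $f=d_\Lambda\circ P$ on $\Omega$ and $f=\infty$ elsewhere. The modulus is the infimum of all $L>0$ with $\operatorname{dist}(\cdot,S)\le Lf$ near $\bar x$. On $\Omega\setminus S$ we have
$$\partial f(x)=\nabla P(x)^T\nabla d_\Lambda(P(x))+N_\Omega(x).$$
So $\mu$ is the lower limit of $\operatorname{dist}(0,\partial f(x))$ as $x\to\bar x$ in $\Omega\setminus S$.

If $\operatorname{dist}(x,S)>Lf(x)$, Ekeland's principle yields $\hat x\in\Omega\setminus S$ with $\|\hat x-x\|\le Lf(x)$ and $\operatorname{dist}(0,\partial f(\hat x))\le1/L$. Hence the modulus is at most $1/\mu$.

Conversely, let $x\in\Omega\setminus S$ be near $\bar x$, let $\xi\in\partial f(x)$, and let $x'\in S$ be nearest to $x$. Convexity of $\Omega$ and $d_\Lambda$ gives
$$0=f(x')\ge f(x)+\langle\xi,x'-x\rangle-O(\|x'-x\|^2).$$
Thus $f(x)\le(\|\xi\|+o(1))\operatorname{dist}(x,S)$, and the modulus is at least $1/\mu$. ∎

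We turn to variational systems. Let $K$ be a closed convex semialgebraic set, such as an orthant, a second-order cone, or the semidefinite cone. Then $\operatorname{Gph}N_K$ is closed and semialgebraic. For a closed semialgebraic $\Omega$, the multifunction
$$M_f(y)=\{(w,x)\in\Omega\mid(x,-f(w,x))+y\in\operatorname{Gph}N_K\}\tag{22}$$
has the form (19). When $K$ is the nonnegative orthant, it is the complementarity mapping of [11, Section 4]. The KKT mapping of the problem $\min\{\vartheta(x)\mid c(x)\in K\}$ is
$$M_{(\vartheta,c)}(y)=\{(x,\lambda)\mid\nabla\vartheta(x)+\nabla c(x)^T\lambda=y_1,\ \lambda\in N_K(c(x)+y_2)\}.\tag{23}$$
It has the form (5) with $\ell=1$ and $B(y,x,\lambda)=x$.

**COROLLARY 4.4.** *The calmness modulus and the coderivative are unchanged when the data are replaced by their Taylor polynomials at the point considered, in each of the following cases:*

1. *For (22), with degree $d+1$, at all unperturbed solutions of all members of a $d$-parameter family, for an open dense set of smooth families $f$.*
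2. *For (23), with degree $d+2$, at all KKT pairs of all members of a $d$-parameter family, for an open dense set of smooth families $(\vartheta,c)$.*
3. *For (2) with closed semialgebraic $\Omega,\Lambda$, with degree $m+1$, at all points of the graph, when $g=g_0+Q$ with any $g_0\in C^{m+2}$ and almost every $Q\in\mathcal P_{m+1}$.*

*Proof.* Apply Corollary 3.8. In case 3, use the $m$-parameter family $G(\bar y,x)=g_0(x)+\bar y$. ∎

## 5. CONCLUSION

For semialgebraic models with smooth data, calmness is determined by finitely many derivatives at the reference point, apart from a set of germs of infinite codimension. Each additional derivative raises the guaranteed codimension of the undecided jets by one. By Theorem 3.3, the same holds for every property of the solution sets that is invariant under near-identities.

There are three limitations. First, nonsmoothness must enter through the semialgebraic model, so the arbitrary Lipschitz mappings admitted in [11] are not covered. Second, the exceptional sets come from a stratification, and we give no efficient test for membership. Third, for nonconvex models the criterion is obtained by quantifier elimination rather than by a closed formula. Explicit forms of it for (22) and (23) with small $d$ remain to be found.
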